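# Centered Kernel Distance Is Universal: The Sample Complexity of Comparing Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for representational similarity have been derived one measure at a time, and there is no general account of how many stimuli ($M$) and neurons ($N$) a comparison requires. We give one for all measures that depend only on the two centered kernel operators, up to a common rotation. These include CKA, CCA, the Procrustes distance, linear predictivity and the Centered Kernel Distance (CKD). We show that the pair of operators can itself be estimated with CKD error of order $M^{-1/2}+N^{-1/2}$, in any dimension. Conversely, a measure admits dimension-free estimation *only if* it is uniformly continuous in CKD and total variance. For every measure that is stable under low-variance perturbations, we determine the sample complexity at fixed accuracy up to one logarithm. If $\rho$ is the smallest perturbation that appreciably changes the measure, then about $\rho^{-2}$ stimuli and $\rho^{-2}$ neurons suffice, and each is necessary however well the other axis is sampled. Finally, for Lipschitz tuning curves on $D\ge9$ stimulus dimensions, the best possible error for the squared Procrustes distance is $\min(M,N)^{-2/D}$, up to a logarithm.

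## 1 Introduction

Neuroscience and machine learning use many scores to compare representations (Kornblith et al., 2019; Williams et al., 2021; Klabunde et al., 2025). Each is computed from a sample of stimuli and, in biological data, a sample of neurons. Before choosing a score, an experimenter needs to know whether it can be estimated from the recording they can afford.

Existing answers concern particular estimators of particular measures. With the neurons held fixed, Pospisil et al. (2024) bounded the plug-in error of the Procrustes distance, and Boix-Adserà et al. (2022) did so for the GULP distance. With both axes sampled, Chun et al. (2025a,b) constructed bias-corrected estimators of CKA and of spectral moments.

The closest work is that of Xiong et al. (2026). They proved that an unbiased estimator of $\mathrm{CKD}^2$ has variance $O(1/M+1/N)$ in every stimulus dimension, recommended designs with $M\approx N$, and left other measures open. Their argument uses U-statistics, which, as they show, do not exist for CKA or the Procrustes distance.

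Here we ask which measures escape the curse of dimensionality when *any* estimator is allowed, and at what cost. The answer is expressed in terms of CKD.

- We show that the whole joint geometry of two representations can be estimated at a dimension-free rate (Theorem 3.1). This bounds the error of all CKD-continuous measures at once.

- We prove the converse. No other measure of this geometry admits dimension-free estimation (Theorem 3.2).

- Our main result determines the sample complexity of every stable measure up to a logarithm (Theorem 3.3). The same number governs both axes, so $M\approx N$ is essentially the right design for the entire class.

- We find the exponent of the curse of dimensionality for the Procrustes distance (Theorem 4.1).

## 2 Problem Setup and Background

### 2.1 Sampling model

We use the model of Xiong et al. (2026). A *population* $(P,\mathcal F,\mathcal G)$ consists of a stimulus distribution and two distributions over tuning curves. We independently draw $M$ stimuli $u_i\sim P$, $N$ curves $f_j\sim\mathcal F$ and $N$ curves $g_j\sim\mathcal G$. We observe $X_{ij}=f_j(u_i)$ and $Y_{ij}=g_j(u_i)$.

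Write $\bar f=\mathbb E_uf(u)$. Let $K$ be the integral operator on $L^2(P)$ with kernel
$$\bar k(u,u')=\mathbb E_f\big[(f(u)-\bar f)(f(u')-\bar f)\big],$$
and define $H$ likewise from $\mathcal G$. As in that paper, responses are controlled through
$$q=\max\Big\{\sup_u\mathbb E_f(f(u)-\bar f)^4,\ \sup_u\mathbb E_g(g(u)-\bar g)^4\Big\}.$$
With $C_M$ the centering matrix, the plug-in kernels are
$$\widehat K=\frac{C_MXX^\top C_M}{MN},\qquad \widehat H=\frac{C_MYY^\top C_M}{MN}.$$

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ for the trace norm, and TV for total variation distance. The letters $c,C$ denote positive absolute constants. Hilbert spaces are real and separable, and all maps are measurable.

### 2.2 Geometries and similarity measures

A **geometry** is a pair $\Gamma=(K,H)$ of positive semidefinite trace-class operators on one Hilbert space. We identify it with $(UKU^*,UHU^*)$ for every isometry $U$. A **similarity measure** is any real function $\Phi$ of the geometry. Examples are
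$$\mathrm{CKD}=\|K-H\|_2,\qquad \mathrm{CKA}=\frac{\operatorname{Tr}KH}{\|K\|_2\|H\|_2},\qquad \mathrm{Proc}^2=\operatorname{Tr}K+\operatorname{Tr}H-2\|K^{1/2}H^{1/2}\|_1 .$$
The last formula is the Bures form of the Procrustes distance (Harvey et al., 2023). Canonical correlations and the variance explained by linear or ridge regression are also functions of the geometry.

We compare two geometries by
$$d(\Gamma,\Gamma')=\inf\big\{\|K-K'\|_2+\|H-H'\|_2\big\}+|\operatorname{Tr}K-\operatorname{Tr}K'|+|\operatorname{Tr}H-\operatorname{Tr}H'|,$$
$$d_1(\Gamma,\Gamma')=\inf\big\{\|K-K'\|_1+\|H-H'\|_1\big\}.$$
The infima run over isometric embeddings into a common space. Thus $d$ records how far each system moves in CKD and in total variance, while $d_1$ records how much variance must be added or removed. Both satisfy the triangle inequality, as one sees by gluing two embeddings along the middle geometry.

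For $1\le r\le\infty$, let $\mathfrak G_r$ be the set of geometries in which $K$ and $H$ each have trace at most $1$ and rank at most $r$. Let $\mathfrak P_r$ be the set of populations with geometry in $\mathfrak G_r$ and $q\le768$. Any larger constant would serve equally well.

### 2.3 Resolution, stability and sample complexity

Fix $\Phi:\mathfrak G_r\to\mathbb R$. A design $(M,N)$ is **$\varepsilon$-sufficient** if some estimator $T(X,Y)$ is within $\varepsilon$ of $\Phi$ with probability at least $0.99$, for every population in $\mathfrak P_r$.

The **resolution** of $\Phi$ is the smallest perturbation that changes it by more than $\varepsilon$:
$$\rho(\varepsilon)=\inf\big\{d(\Gamma,\Gamma'):\ \Gamma,\Gamma'\in\mathfrak G_r,\ |\Phi(\Gamma)-\Phi(\Gamma')|>\varepsilon\big\}.$$
This is a deterministic property of the formula for $\Phi$.

For $0<\delta\le1$, we call $\Phi$ **$(\varepsilon,\delta)$-stable** if $d_1(\Gamma,\Gamma')\le\delta$ implies $|\Phi(\Gamma)-\Phi(\Gamma')|\le\varepsilon$. The inequality of Powers and Størmer (1970),
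$$\|K^{1/2}-K'^{1/2}\|_2^2\le\|K-K'\|_1,\tag{1}$$
gives $\mathrm{Proc}^2(K,K')\le\|K-K'\|_1$. Hence the Procrustes distance, and every metric that it dominates, is $(\varepsilon,\varepsilon^2/2)$-stable. CKD and the other Schatten distances are $(\varepsilon,\varepsilon)$-stable.

## 3 What can be estimated, and at what cost

### 3.1 The joint geometry can be estimated at a dimension-free rate

**Theorem 3.1** (Geometry Bound, Appendix B). *For every population, $\widehat\Gamma=(\widehat K,\widehat H)$ satisfies*
$$\mathbb E\,d(\widehat\Gamma,\Gamma)\le\sqrt q\left(\frac{24}{\sqrt M}+\frac{4}{\sqrt N}\right).$$
*Consequently, for every measure on $\mathfrak G_r$, the design $(M,N)$ is $\varepsilon$-sufficient whenever $\min(M,N)\ge C\rho(\varepsilon)^{-2}$.*

The estimator is the plug-in value, after rescaling any empirical kernel whose trace exceeds one.

For a single operator, the geometry is its spectrum, whose convergence is classical (Koltchinskii and Giné, 2000; Rosasco et al., 2010). For a pair, one isometry must align two noncommuting matrices with their limits simultaneously. We build it from the operator $(K^2+H^2)^{1/2}$. Its kernel need not be bounded, but we show that its diagonal is square integrable, which is enough.

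### 3.2 Continuity in CKD is necessary for dimension-free estimation

**Theorem 3.2** (Dichotomy, Appendix D). *Let $\Phi$ be any measure on $\mathfrak G_\infty$. Let $n^*(\varepsilon)$ be the least $n$ for which $(n,n)$ is $\varepsilon$-sufficient. Then*
$$c\,\rho(16\varepsilon)^{-1/2}\ \le\ n^*(\varepsilon)\ \le\ 1+C\rho(\varepsilon)^{-2}.$$
*In particular, $n^*(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\Phi$ is uniformly continuous with respect to $d$.*

Thus two geometries that are close in CKD and total variance receive similar scores from *every* measure with a dimension-free estimator.

The qualitative statement parallels the theorem that a graph parameter is testable exactly when it is continuous in cut distance (Borgs et al., 2008). In our setting, populations with the same geometry can generate very different data. The lower bound must therefore construct populations that conceal a prescribed change of geometry.

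### 3.3 Stable measures need $\rho^{-2}$ stimuli and $\rho^{-2}$ neurons

For stable measures, the gap in Theorem 3.2 closes to a logarithm, on each axis separately.

**Theorem 3.3** (Sample Complexity, Appendix D). *Let $1\le r\le\infty$, let $\Phi$ be an $(\varepsilon,\delta)$-stable measure on $\mathfrak G_r$, and put $n=\min(M,N)$.*

1. *If $n\ge C\rho(\varepsilon)^{-2}$, then $(M,N)$ is $\varepsilon$-sufficient.*
2. *If $(M,N)$ is $\varepsilon$-sufficient, then*
$$n\log(en)\ \ge\ c\,\delta^{10}\,\rho(16\varepsilon)^{-2}.$$

*The constants do not depend on $\Phi$, $r$, $\varepsilon$, $\delta$ or $\max(M,N)$.*

**Stimuli and neurons cannot substitute for each other.** Suppose that some estimator attains accuracy $\varepsilon$ from $M$ stimuli and arbitrarily many neurons. Then the plug-in estimator attains accuracy $16\varepsilon$ from $O(\delta^{-10}M\log(eM))$ stimuli and equally many neurons. The same holds with the axes exchanged. At fixed $\varepsilon$ and $\delta$, neither an unbalanced design nor any bias correction saves more than a logarithm.

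**Idea of the proof.** After a small contamination, $n$ draws cannot distinguish a distribution from an empirical version of it with $m\gg n\log n$ atoms. A stable measure barely notices the contamination. If it is estimable, it must therefore take nearly the same value on a population and on its $m$-point version. We realize any two geometries at distance $d\ll m^{-1/2}$ so that their $m$-point versions are close in $d_1$. Stability then forces their scores to be close.

The argument is inspired by the low-frequency blindness of symmetric properties of discrete distributions (P. Valiant, 2011). The logarithm comes from moment matching, as in Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016).

### 3.4 Independent trial-to-trial noise does not change these bounds

Suppose that responses carry mean-zero noise with bounded fourth moments, independent across entries and trials, as in Xiong et al. (2026). Given the stimuli, noise shifts the mean of $\widehat K$ by $C_M\Sigma C_M/M$, where $\Sigma$ is a bounded diagonal matrix. This shift has Hilbert–Schmidt norm $O(M^{-1/2})$. The fluctuation bound in Appendix B.3 holds with $q$ replaced by the fourth moment of the noisy responses.

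With two trials, $\operatorname{Tr}(C_MX^{(1)}X^{(2)\top})/(MN)$ estimates $\operatorname{Tr}K$ at the same rate. Choose a geometry in $\mathfrak G_r$ that nearly best fits the noisy matrices and the estimated traces. By the triangle inequality, it has error $O(M^{-1/2}+N^{-1/2})$ in $d$. The lower bounds persist because noiseless data are a special case.

## 4 Applications

### 4.1 Measures that escape the curse

Every measure that is $L$-Lipschitz in $d$ has plug-in error $O(L/\sqrt n)$ on $\mathfrak P_\infty$. For example, the GULP distance
$$\|K(K+\lambda)^{-1}-H(H+\lambda)^{-1}\|_2$$
is $\lambda^{-1}$-Lipschitz and is at most $\lambda^{-1/2}$. Its square therefore has expected error $O(\lambda^{-3/2}n^{-1/2})$ with both axes sampled. The bound of Boix-Adserà et al. (2022), for fixed neurons, scales as $\lambda^{-3}\sqrt{\log(\text{width})/M}$.

For $1<p\le2$, interpolation between $\|\cdot\|_1$ and $\|\cdot\|_2$ shows that the Schatten distance $\|K-H\|_p$ changes by at most $4d^{2-2/p}$. Its error is $O(n^{-(1-1/p)})$ in every dimension.

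### 4.2 Measures that do not

Let $\Pi,\Pi'$ be rank-$r$ projections with orthogonal ranges. The geometries $(\Pi/r,\Pi/r)$ and $(\Pi/r,\Pi'/r)$ are at distance $d\le\sqrt{2/r}$. Yet CKA, mean canonical correlation, unregularized linear predictivity, the Procrustes distance and $\|K-H\|_1$ each differ on them by at least one. By Theorem 3.2, none has a dimension-free estimator.

On $\mathfrak G_r$ we have $d_1\le\sqrt{2r}\,d$. Any $(\varepsilon,\delta)$-stable measure that separates these two geometries by more than $16\varepsilon$ therefore has
$$\delta/\sqrt{2r}\le\rho(\varepsilon)\le\rho(16\varepsilon)\le\sqrt{2/r}.$$
At fixed $\varepsilon$ and $\delta$, every such measure needs between order $r/\log r$ and order $r$ samples on each axis.

### 4.3 The Procrustes distance is cursed by the stimulus dimension

Let $\mathfrak L_D$ contain all populations with stimuli in $[0,1]^D$ whose tuning curves take values in $[-1,1]$ and are $1$-Lipschitz in the maximum norm. On this class, CKD has error $O(n^{-1/2})$ for every $D$.

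**Theorem 4.1** (Procrustes Rate, Appendix E). *Let $D\ge9$ and $n=\min(M,N)\ge2$. On $\mathfrak L_D$, the plug-in estimator of $\mathrm{Proc}^2$ has expected error at most $Cn^{-2/D}$. No estimator has error at most $c(n\log n)^{-2/D}$ with probability $0.99$ throughout $\mathfrak L_D$.*

## 5 Discussion

CKD and total variance together determine which functions of representational geometry admit dimension-free estimation. For a stable measure, the cost of estimation can be read from its resolution, without designing or analyzing an estimator. These results concern statistical cost and do not say which measure is scientifically preferable.

**Limitations.** Theorem 3.3 is intended for fixed accuracy, and its power of $\delta$ is not optimized. We do not determine which measures allow the logarithmic saving. Such savings occur for the Hellinger distance (Han et al., 2016), to which the Procrustes distance reduces for orthogonal cell types. For unstable measures, including CKA, our general bounds match only up to a polynomial.

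The lower bounds are worst-case, and stronger distributional assumptions can permit fewer samples (Kong and Valiant, 2017). We do not treat correlated noise. Rank-based RSA, nonlinear-kernel CKA and nearest-neighbor scores are not functions of the geometry as defined here.

## A Appendix Table of Contents

Appendix B proves Theorem 3.1, which supplies the upper bounds in Theorems 3.2 and 3.3. Appendix C develops a moment-matching tool. Appendix D constructs the hard populations and proves the lower bounds. Appendix E proves Theorem 4.1.

## B Estimating the joint geometry

### B.1 An operator that dominates both kernels

Put $\kappa=\sqrt q$, which bounds the diagonals of both centered kernels. Let $a(u)\in L^2(\mathcal F)$ be the function $f\mapsto f(u)-\bar f$. Define $(Av)(u)=\langle a(u),v\rangle$, so that $K=AA^*$. Set
$$S=(K^2+H^2)^{1/2}.$$

We use the lemma of Douglas (1966): if $TT^*\preceq LL^*$, then $T=LV$ for a contraction $V$ with range orthogonal to $\ker L$. We have $K^2,H^2\preceq S^2$, and $K\preceq S$ by operator monotonicity of the square root. Hence there are contractions $V,W,J$, with ranges in $(\ker S)^\perp$, such that
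$$K=SV,\qquad H=SW,\qquad A=S^{1/2}J.$$

Write $\Omega=JJ^*$. Since $S(VV^*+WW^*)S=S^2$, the operator $VV^*+WW^*$ is the projection onto $(\ker S)^\perp$. Also $S^{1/2}\Omega S^{1/2}=K=SV$, and $S^{1/2}$ is injective on that subspace. These two facts give
$$S=KV^*+HW^*,\qquad \Omega S^{1/2}=S^{1/2}V.\tag{2}$$

In particular, $S$ is trace class. Let $s_j>0$ be its nonzero eigenvalues and $e_j$ the corresponding orthonormal eigenfunctions. Define
$$z(u)=\sum_j\sqrt{s_j}\,e_j(u)\,e_j\in L^2(P).$$
Then $\mathbb E\,z\otimes z=S$, and $a(u)=J^*z(u)$ almost surely.

**Lemma B.1.** $\mathbb E|z(u)|^4\le4\kappa^2$.

*Proof.* Let $w$ be a bounded function, acting on $L^2(P)$ by multiplication. Then
$$|\operatorname{Tr}(wKV^*)|\le\|wA\|_2\|A\|_2\le\kappa(\mathbb Ew^2)^{1/2}.$$
The same bound holds for $HW^*$. By (2),
$$\mathbb E[w|z|^2]=\operatorname{Tr}(wS)\le2\kappa(\mathbb Ew^2)^{1/2}.$$
Taking $w=\min(|z|^2,t)$ gives $\mathbb Ew^2\le4\kappa^2$. Let $t\to\infty$. ∎

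### B.2 Sampling stimuli

Let $Z:\mathbb R^M\to L^2(P)$ have columns $z(u_i)/\sqrt M$, and put $\widehat S=ZZ^*$. This is an average of independent operators with mean $S$. Lemma B.1 gives
$$\mathbb E\|\widehat S-S\|_2\le2\kappa/\sqrt M.$$

The matrix $K_M=[\bar k(u_i,u_j)/M]$ equals $Z^*\Omega Z$, and the analogous matrix $H_M$ has the same form. Take the polar decomposition $Z=\widehat S^{1/2}U$. The map $U$ is isometric on the range of $Z^*$, which contains the ranges of both $K_M$ and $H_M$. With $R=\widehat S^{1/2}-S^{1/2}$,
$$UK_MU^*-K=R\Omega S^{1/2}+S^{1/2}\Omega R+R\Omega R.\tag{3}$$

Let $p$ and $e$ be eigenvectors of $\widehat S$ and $S$, with eigenvalues $t$ and $s$. Then
$$\langle p,Re\rangle=(\sqrt t-\sqrt s)\langle p,e\rangle,\qquad\langle p,(\widehat S-S)e\rangle=(t-s)\langle p,e\rangle.$$
Summing squares over the two eigenbases shows that $\|RS^{1/2}\|_2$ and $\|\widehat S^{1/2}R\|_2$ are each at most $\|\widehat S-S\|_2$.

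By (2), the first term of (3) equals $RS^{1/2}V$. The second is its adjoint. The third lies between $0$ and $R^2=\widehat S^{1/2}R-S^{1/2}R$. Thus
$$\mathbb E\|UK_MU^*-K\|_2\le4\,\mathbb E\|\widehat S-S\|_2\le8\kappa/\sqrt M.$$
The same bound holds for $H$, with the same $U$. Also $\mathbb E|\operatorname{Tr}K_M-\operatorname{Tr}K|\le\kappa/\sqrt M$.

### B.3 Centering and sampling neurons

Let $v=\mathbf 1/\sqrt M$. Since $\mathbb Ea(u)=0$, we have $\mathbb E\,v^\top K_Mv\le\kappa/M$. Since $\operatorname{Tr}K_M\le\kappa$, it follows that $\mathbb E|K_Mv|^2\le\kappa^2/M$. Replacing $K_M$ by $C_MK_MC_M$ moves it by at most $2|K_Mv|$ in $\|\cdot\|_2$ and $|K_Mv|$ in trace. Each system has now contributed at most $12\kappa/\sqrt M$ to the expected distance.

Given the stimuli, $\widehat K$ averages $N$ independent matrices $xx^\top$, where $x$ is a centered column of $X/\sqrt M$. They have mean $C_MK_MC_M$, and $\mathbb E|x|^4\le q$ by Jensen's inequality. The expected errors in $\|\cdot\|_2$ and in trace are therefore each at most $\sqrt{q/N}$. Adding the two systems proves the bound in Theorem 3.1.

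For a population in $\mathfrak P_r$, the empirical ranks are almost surely at most $r$. Rescaling any trace above one down to one gives a geometry in $\mathfrak G_r$ within $3d(\widehat\Gamma,\Gamma)$ of $\Gamma$. By Markov's inequality, this distance is less than $\rho(\varepsilon)$ with probability $0.99$ once $\min(M,N)\ge C\rho(\varepsilon)^{-2}$. ∎

## C Hiding an empirical distribution

We use the moment-matching method credited in Section 3.3. Atoms are placed at random locations, a device also used by Niles-Weed and Rigollet (2022). In this appendix $P$ is any distribution on a finite set, and $P_m$ is the empirical distribution of $m$ independent draws from it.

**Lemma C.1.** *For $n\ge2$ and $m\ge1$, there are random distributions $Q,Q'$, defined jointly with $P_m$, such that*
$$\mathbb E\,\mathrm{TV}(Q,P)+\mathbb E\,\mathrm{TV}(Q',P_m)\le C\Big(\frac{n\log n}{m}+\frac1{\sqrt m}\Big),$$
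$$\mathrm{TV}\big(\mathbb EQ^{\otimes n},\mathbb EQ'^{\otimes n}\big)\le 8/n.$$

*Proof.* Put $k=\lceil2\log_2n\rceil$, $L=k/(4e)$ and $\eta=2n/m$. We may assume $8ek\eta\le1$, since otherwise $Q=Q'=P$ works. In particular, $\eta\le L$.

For polynomials $p$ of degree at most $k$, Markov's derivative inequality gives
$$|p(\eta)-p(0)|\le\frac{2k^2\eta}{L}\max_{[0,L]}|p|=8ek\eta\max_{[0,L]}|p|.$$
By finite-dimensional duality, there is a finitely supported signed measure $\sigma$ on $[0,L]$, of total variation norm at most $8ek\eta$, with $\int p\,d\sigma=p(\eta)-p(0)$ for all such $p$. Hence
$$\mu=\delta_0+\sigma_+\qquad\text{and}\qquad\mu'=\delta_\eta+\sigma_-$$
have equal moments through order $k$.

Build a random measure $\Lambda$ from $\mu$ as follows. Start with $2n\mu\{0\}P$. For each $x>0$ in the support of $\mu$, add a Poisson number of atoms of mass $x$, with mean $2n\mu\{x\}/x$, at independent draws from $P$. Build $\Lambda'$ from $\mu'$ in the same way. The term $\delta_\eta$ contributes $\mathrm{Poisson}(m)$ atoms, which we take from the same sequence of draws that defines $P_m$. Let $Q,Q'$ be the normalizations, with $Q'=P$ if $\Lambda'=0$.

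The expected $\ell_1$ distance from $\Lambda/2n$ to $P$ is at most the mass of $\sigma_+$. That from $\Lambda'/2n$ to $P_m$ is at most the mass of $\sigma_-$ plus $m^{-1/2}$. Normalization at most doubles these distances, which proves the first claim.

Now draw a Poisson process with intensity $\Lambda$ and list its points in random order. Given $\Lambda$ and the length of the list, the entries are independent draws from $Q$. Unconditionally, the list consists of clusters of repeated points, located at independent draws from $P$. The numbers of clusters of sizes $j\ge1$ are independent Poisson variables with means
$$c_j=2n\int \frac{e^{-x}x^{j-1}}{j!}\,d\mu(x).$$
Define $c_j'$ from $\mu'$. Expand $e^{-x}$, cancel the matched moments, and use $\|\mu-\mu'\|\le3$ to obtain
$$\sum_j|c_j-c_j'|\le6n\sum_{l>k}\frac{(2L)^l}{l!}\le6n\,2^{-k}\le\frac6n.$$
The two lists can therefore be coupled to agree except with probability $6/n$. The first contains at least $\mathrm{Poisson}(2n)$ points, so it is shorter than $n$ with probability at most $2/n$. Keep the first $n$ entries of each list, completing a short list with further draws from $Q$ or $Q'$. This proves the second claim. ∎

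We use the lemma in the following form. Suppose that each distribution $\nu$ on the finite set specifies a population, with score $\Phi(\nu)$. Suppose that its data can be generated from $n$ independent draws from $\nu$, by a procedure that does not depend on $\nu$.

**Lemma C.2.** *Let $n\ge800$, and let $T$ have error at most $\varepsilon$ with probability $0.99$ on a class of populations. Suppose that, with probability at least $0.95$, the populations specified by $Q$ and $Q'$ lie in the class and $|\Phi(Q)-\Phi(P)|\le\varepsilon$. Then $|\Phi(Q')-\Phi(P)|\le3\varepsilon$ with probability at least $0.8$.*

*Proof.* On data from $Q$, we have $|T-\Phi(P)|\le2\varepsilon$ with probability at least $0.94$. By Lemma C.1, this holds on data from $Q'$ with probability at least $0.93$. On those data, $|T-\Phi(Q')|\le\varepsilon$ with probability at least $0.94$. Intersect the last two events. ∎

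## D Lower bounds for arbitrary measures

### D.1 Reduction to finite dimensions

Let $\Phi$ be $(\varepsilon,\delta)$-stable, and let $\Gamma=(K,H)$ and $\Gamma'=(K',H')$ satisfy $d(\Gamma,\Gamma')<\rho_0$. Embed them in a common space so that the sum defining $d$ is less than $\rho_0$. Compress all four operators to a sufficiently large finite-dimensional subspace, and multiply them by $1-\delta/4$.

Ranks do not increase, the sum remains below $\rho_0$, and each geometry moves by at most $\delta$ in $d_1$. At a total cost of $2\varepsilon$ in $\Phi$, we may thus assume that the operators act on $\mathbb R^p$ and have traces at most $1-\delta/4$.

In the rest of this appendix, $P$ is uniform on $\{\pm1\}^p$, and $P_m$ is the empirical distribution of $z_1,\dots,z_m\sim P$.

### D.2 Hard populations for the stimulus axis

Choose coordinates in which $K+H+K'+H'$ is diagonal. Then $|K^{1/2}z|\le2$ for every sign vector $z$, and likewise for the other three operators.

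Given a distribution $\nu$ on sign vectors, take stimuli $z\sim\nu$ and tuning curves $z\mapsto\langle x,z\rangle$. Here $x\sim\mathcal N(0,K)$ in the first system and $x\sim\mathcal N(0,H)$ in the second. Call the resulting geometry $\Gamma(\nu)$, and define $\Gamma'(\nu)$ from $K',H'$.

Then $\Gamma(P)=\Gamma$, and the ranks never exceed $r$. Centered responses are Gaussian with variance at most $16$, so $q\le768$. The population thus lies in $\mathfrak P_r$ whenever its traces are at most one.

**Lemma D.1.** *These populations satisfy the following.*

1. $d_1(\Gamma(\nu),\Gamma(\tilde\nu))\le80\sqrt{\mathrm{TV}(\nu,\tilde\nu)}$, *and likewise for $\Gamma'$.*
2. $\mathbb E\,d_1(\Gamma(P_m),\Gamma'(P_m))\le\sqrt{2m}\,\rho_0$.
3. *All four traces at $P_m$ are at most $1-\delta/8$, except with probability $C/(\delta^2m)$.*

*Proof.* (1) The first operator is isometric to $A_\nu A_\nu^\top$, where $A_\nu$ has rows $\sqrt{\nu(z)}\,K^{1/2}(z-\mathbb E_\nu z)$. We have $\|A_\nu\|_2\le2$. Since $\|\sqrt\nu-\sqrt{\tilde\nu}\|^2\le2\,\mathrm{TV}$,
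$$\|A_\nu-A_{\tilde\nu}\|_2\le4\sqrt{2\,\mathrm{TV}}+4\,\mathrm{TV}\le10\sqrt{\mathrm{TV}}.$$
Each operator therefore moves by at most $40\sqrt{\mathrm{TV}}$ in trace norm.

(2) Put $\Delta=K-K'$. The two kernel matrices differ by $C_m[z_i^\top\Delta z_j/m]C_m$. For $i\ne j$,
$$\mathbb E(z_i^\top\Delta z_j)^2=\|\Delta\|_2^2,\qquad \mathbb E(z_i^\top\Delta z_i)^2\le(\operatorname{Tr}\Delta)^2+2\|\Delta\|_2^2.$$
The difference has rank at most $m$, so its expected trace norm is at most $\sqrt{2m}\,(\|\Delta\|_2+|\operatorname{Tr}\Delta|)$. Add the bound for $H-H'$.

(3) The first trace is at most $m^{-1}\sum_iz_i^\top Kz_i$. The summands lie in $[0,4]$ and have mean at most $1-\delta/4$. Apply Chebyshev's inequality to this and the other three operators. ∎

### D.3 Hard populations for the neuron axis

We first give a general way to turn vectors into tuning curves. For a probability vector $\pi$, let the stimulus be $(j,\pm)$ with probability $\pi_j/2$, and set
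$$f_x(j,\pm)=\pm x_j/\sqrt{\pi_j}.\tag{4}$$
The map $x\mapsto f_x$ is an isometry into the centered functions. A random vector $x$ thus gives the kernel operator $\mathbb E\,xx^\top$.

On this axis we change one system at a time, so assume $H'=H$. Fix $0<\tau\le1$, and split $K$ as
$$K_0=(K-\tau)_+,\qquad E=K-K_0,\qquad t=\operatorname{Tr}E.$$
Use (4) in an eigenbasis of $K$, with positive weights $\pi_j\ge(K_{jj}+H_{jj})/2$. Given $\nu$, a neuron of the first system is, with equal probability,
$$x\sim\mathcal N(0,2K_0)\qquad\text{or}\qquad x=\sqrt2E^{1/2}z,\quad z\sim\nu.$$
Neurons of the second system are $\mathcal N(0,H)$. The geometry is now
$$\Gamma(\nu)=\big(K_0+E^{1/2}\,\mathbb E_\nu[zz^\top]\,E^{1/2},\ H\big).$$

Because $E$ is diagonal, the first operator always has trace $\operatorname{Tr}K$, and $q\le48$. Its range lies in that of $K$. Hence all these populations belong to $\mathfrak P_r$. Moreover,
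$$\Gamma(P)=\Gamma,\qquad d_1(\Gamma(\nu),\Gamma(\tilde\nu))\le2\,\mathrm{TV}(\nu,\tilde\nu).\tag{5}$$

The next lemma shows that $m$ neurons drawn from the low-variance part look orthogonal to everything else. Define
$$\Gamma^\circ=\big(K_0\oplus\tfrac tmI_m,\ H\oplus0\big).$$
Define $\Gamma'(\nu)$ and $\Gamma'^\circ$ from $K'$ in the same way, using its own eigenbasis.

**Lemma D.2.** $\mathbb E\,d_1(\Gamma(P_m),\Gamma^\circ)\le C(m\tau)^{1/4}$, *and* $d_1(\Gamma^\circ,\Gamma'^\circ)\le4\rho_0/\sqrt\tau$.

*Proof.* Let $Z$ have columns $E^{1/2}z_i/\sqrt m$, and put $B=[K_0^{1/2}\mid Z\mid H^{1/2}]$. Form $B^\circ$ by replacing $Z$ with $\sqrt{t/m}\,I_m$ in $m$ new coordinates.

Let $\Pi_1$ project onto the first two column blocks and $\Pi_2$ onto the third. By polar decomposition, $\Gamma(P_m)$ is the geometry $(|B|\Pi_1|B|,\,|B|\Pi_2|B|)$, where $|B|=(B^\top B)^{1/2}$. The same description holds for $\Gamma^\circ$ and $B^\circ$. Both matrices have Hilbert–Schmidt norm at most $\sqrt2$, so (1) gives
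$$d_1(\Gamma(P_m),\Gamma^\circ)\le4\sqrt2\,\|B^\top B-B^{\circ\top}B^\circ\|_1^{1/2}.$$

The Gram difference has at most five nonzero blocks. They are $Z^\top Z-\frac tmI_m$, the blocks $K_0^{1/2}Z$ and $H^{1/2}Z$, and the transposes of those two. The first has zero diagonal. The expected squared Hilbert–Schmidt norms of the three types are at most
$$\operatorname{Tr}E^2,\qquad\operatorname{Tr}K_0E,\qquad\operatorname{Tr}HE.$$
Each is at most $\tau$, since $E\preceq\tau I$. Each block has rank at most $m$, so the expected trace norm of the Gram difference is at most $5\sqrt{m\tau}$. Jensen's inequality gives the first claim.

A $1$-Lipschitz scalar function is $1$-Lipschitz on symmetric matrices in $\|\cdot\|_2$, by the eigenbasis calculation of Appendix B.2. Also, $K_0$ and $K_0'$ each have rank at most $1/\tau$. Hence $\|K_0-K_0'\|_1\le\sqrt{2/\tau}\,\rho_0$. Finally, $|t-t'|\le\rho_0+\|K_0-K_0'\|_1$. Adding these gives the second claim. ∎

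### D.4 Proof of Theorem 3.3

Part 1 is contained in Theorem 3.1. For part 2, increase $n$ to $800$ if it is smaller, which affects only constants. Set
$$m=\lceil C_1\delta^{-4}n\log n\rceil,\qquad\tau=c_2\delta^4/m,\qquad\rho_0=c_1\delta^3/\sqrt m.$$
We choose the absolute constants in order: $C_1$ large, then $c_2$ small, then $c_1$ small. The expected distances in Lemma C.1 are then an arbitrarily small multiple of $\delta^2$.

We show that $d(\Gamma,\Gamma')<\rho_0$ implies $|\Phi(\Gamma)-\Phi(\Gamma')|\le16\varepsilon$. This gives $\rho(16\varepsilon)\ge\rho_0$, which is the claimed inequality. First apply the reduction in D.1, at cost $2\varepsilon$.

*Case $M\le n$.* Use the populations of D.2. Their data can be generated from $n$ draws from $\nu$. By Lemmas C.1 and D.1 and Markov's inequality, the following hold together with probability at least $0.95$:

- $d_1(\Gamma(Q),\Gamma)$ and $d_1(\Gamma(Q'),\Gamma(P_m))$ are at most $\delta/8$, and likewise for $\Gamma'$.
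- All traces at $P_m$ are at most $1-\delta/8$.
- $d_1(\Gamma(P_m),\Gamma'(P_m))\le\delta/2$.

On this event, the populations specified by $Q$ and $Q'$ lie in $\mathfrak P_r$, and $d_1(\Gamma(Q'),\Gamma'(Q'))\le\delta$. Stability lets us apply Lemma C.2 to both families. With positive probability, therefore,
$$\begin{aligned}
|\Phi(\Gamma)-\Phi(\Gamma(Q'))|&\le3\varepsilon,\\
|\Phi(\Gamma(Q'))-\Phi(\Gamma'(Q'))|&\le\varepsilon,\\
|\Phi(\Gamma'(Q'))-\Phi(\Gamma')|&\le3\varepsilon.
\end{aligned}\tag{6}$$
Including the reduction, the total is $9\varepsilon$.

*Case $N\le n$.* First compare $(K,H)$ with $(K',H)$, using the populations of D.3. Their data can again be generated from $n$ draws from $\nu$. By (5) and Lemmas C.1 and D.2, with probability at least $0.95$ we have
$$d_1(\Gamma(Q),\Gamma)\le\delta,\qquad d_1(\Gamma(Q'),\Gamma^\circ)\le\delta/3,$$
together with the primed versions. Also $d_1(\Gamma^\circ,\Gamma'^\circ)\le4c_1\delta/\sqrt{c_2}\le\delta/3$. Thus $d_1(\Gamma(Q'),\Gamma'(Q'))\le\delta$, and (6) follows as before. We never evaluate $\Phi$ at $\Gamma^\circ$, so its rank is immaterial.

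The same argument, with the systems exchanged, compares $(K',H)$ with $(K',H')$. The total is $2\varepsilon+7\varepsilon+7\varepsilon=16\varepsilon$. ∎

### D.5 Proof of Theorem 3.2

The upper bound is Theorem 3.1. For the lower bound, suppose that $(n,n)$ is $\varepsilon$-sufficient.

*Estimability forces some stability.* We claim that $\Phi$ is $(4\varepsilon,\delta)$-stable with $\delta=1/(20n)$. Given $d_1(\Gamma,\Gamma')\le\delta$, embed the geometries so that
$$\|K-K'\|_1+\|H-H'\|_1\le\beta:=2\delta.$$
Put $E_K=(1-\beta)(K'-K)_+/\beta$, and define $E_H$ likewise. Both have trace at most one.

Use (4) with $\pi_j\ge(K+H+E_K+E_H)_{jj}/4$, omitting coordinates of zero weight. Consider neurons drawn from $\mathcal N(0,K)$ and $\mathcal N(0,H)$. Form a second population by replacing each neuron, with probability $\beta$, by a draw from $\mathcal N(0,E_K)$ or $\mathcal N(0,E_H)$ respectively.

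Both populations lie in $\mathfrak P_\infty$. Their data are within total variation $2n\beta=0.2$, so their scores differ by at most $2\varepsilon$. The first operator of the second population is
$$(1-\beta)\big(K+(K'-K)_+\big)=(1-\beta)\big(K'+(K-K')_+\big),$$
and similarly for the other operator. We therefore reach the same geometry starting from $\Gamma'$, which proves the claim.

*Stability forces continuity in $d$.* Put $m=\lceil C_1n^2\rceil$ and $\rho_0=\delta/(60\sqrt m)$, with $C_1$ large. Suppose $d(\Gamma,\Gamma')<\rho_0$. Apply D.1, now at cost $8\varepsilon$, and use the populations of D.2.

Unless an index is repeated, $n$ draws from $P_m$ are $n$ independent draws from $P$. The two sampling laws are thus within total variation $n^2/m\le0.01$. By Lemma D.1(3), the populations at $P_m$ lie in $\mathfrak P_\infty$ with probability at least $0.95$. Arguing as in Lemma C.2,
$$|\Phi(\Gamma(P_m))-\Phi(\Gamma)|\le2\varepsilon$$
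with probability at least $0.9$, and likewise for $\Gamma'$.

By Lemma D.1(2), we have $d_1(\Gamma(P_m),\Gamma'(P_m))\le\delta$ with probability at least $0.95$. In that case their scores differ by at most $4\varepsilon$. These events intersect, so the original scores differ by at most $16\varepsilon$. Hence $\rho(16\varepsilon)\ge\rho_0\ge c/n^2$. ∎

## E The Procrustes distance for Lipschitz tuning curves

### E.1 Upper bound

For a sample size $m\ge n$, put $\theta_j=\min(1,\sqrt{2^{jD}/m})$. Let $x=\sum_{j\ge1}x_j$ and $y=\sum_{j\ge1}y_j$ be jointly distributed random vectors. Suppose that $x_j,y_j$ lie in fixed spaces of dimension at most $2^{jD}$ and have norms at most $s_j$, where $s_{j+1}\le s_j/2$. Then the average $\widehat{\mathbb E}$ over $m$ independent copies satisfies
$$\mathbb E\big\|(\widehat{\mathbb E}-\mathbb E)\,x\otimes y\big\|_1\le C\sum_js_j^2\theta_j.\tag{7}$$
Indeed, the $(j,l)$ term has rank at most $2^{\min(j,l)D}$, expected Hilbert–Schmidt norm at most $s_js_l/\sqrt m$, and trace norm at most $2s_js_l$.

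For $D\ge9$, summing geometric series on either side of $2^{jD}=m$ gives
$$\sum_j4^{-j}\theta_j\le\sum_j4^{-j}\theta_j^{1/2}\le Cm^{-2/D}.\tag{8}$$

We replace $P$, $\mathcal F$ and $\mathcal G$ by their empirical versions, in that order. Each intermediate population lies in $\mathfrak L_D$, and each step changes the traces by $O(n^{-1/2})$ in expectation. It remains to control $\|K^{1/2}H^{1/2}\|_1$.

*Stimuli.* This quantity equals $\|\mathbb E\,a(u)\otimes b(u)\|_1$, where $a$ is the centered response map of B.1 and $b$ is its analogue for $\mathcal G$. Both maps are $1$-Lipschitz. Their martingale differences along the dyadic partitions of $[0,1]^D$ take at most $2^{jD}$ values and have norms at most $2^{1-j}$. Apply (7) and (8). Recentering subtracts $\widehat{\mathbb E}a\otimes\widehat{\mathbb E}b$, whose expected trace norm is $O(1/M)$.

*Neurons.* The space $L^2(P)$ is now finite-dimensional. We use the variational formula (Alberti, 1983)
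$$2\|K^{1/2}H^{1/2}\|_1=\inf_{S\succ0}\{\operatorname{Tr}KS+\operatorname{Tr}HS^{-1}\}.$$
Let $\Pi_j$ project onto the $j$th dyadic martingale difference, with $\Pi_0$ the projection onto constants. Put $\Theta=\sum_j\theta_j^{-1/2}\Pi_j$.

The matrix $(S^{-1}+\Theta^{-1})^{-1}$ is dominated by both $S$ and $\Theta$. Restricting the infimum to $S\preceq\Theta$ therefore raises it by at most
$$\operatorname{Tr}H\Theta^{-1}\le4\sum_j4^{-j}\theta_j^{1/2},$$
whatever $K$ is. Replacing $K$ by its empirical version changes the restricted infimum by at most $\|\Theta^{1/2}(\widehat K-K)\Theta^{1/2}\|_1$. Apply (7) to $x=y=\Theta^{1/2}(f-\bar f)$ with $s_j=2^{1-j}\theta_j^{-1/4}$, and then (8). The step for $\mathcal G$ is identical.

### E.2 Lower bound

Increase $n$ to $800$ if necessary. Put $m=\lceil C_1n\log n\rceil$, $R=200m$, $h=(2R)^{-1/D}$ and $\varepsilon=h^2/25$. Choose $2R$ points of $[0,1]^D$ at mutual distance at least $h$, and group them into $R$ pairs. Every assignment of values $\pm h/2$ to these points extends to an admissible tuning curve. Call an assignment *even* if it agrees within every pair, and *odd* if it is opposite within every pair.

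*Case $M\le n$.* Let the two systems be uniform on even and odd assignments respectively. Let $\nu$ be the stimulus distribution, with $P$ uniform on the $2R$ points. Under $P$, the two operators have orthogonal ranges, so $\mathrm{Proc}^2\ge h^2/4$.

In suitable orthonormal coordinates, the two response vectors at a point of pair $i$ are $(h/2)e_i$ and $\pm(h/2)e_i$. A diagonal reflection aligns them at every sampled point whose partner was not sampled. Each other sampled point has squared mismatch at most $h^2$. Under $P_m$, the expectation of $\mathrm{Proc}^2$ is therefore at most $h^2m/(2R)=h^2/400$.

*Case $N\le n$.* Take uniform stimuli, and let the second system be uniform on odd assignments. Let $\nu$ be the distribution of the first system over odd assignments, with $P$ uniform. Under $P$, we have $\mathrm{Proc}^2=0$.

The nonzero eigenvalues of $H$ all equal $h^2/(4R)$. Under $P_m$, the first operator has trace $h^2/4$ and rank at most $m$. Hence
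$$\mathrm{Proc}^2\ge\tfrac12h^2\big(1-\sqrt{m/R}\big)\ge h^2/4.$$

In both cases, the scores at $P$ and $P_m$ differ by at least $5\varepsilon$ with probability at least $0.95$. Changing $\nu$ moves the geometry by at most $Ch^2\sqrt{\mathrm{TV}}$ in $d_1$, by the calculations in Lemma D.1(1) and (5). By (1), it moves $\mathrm{Proc}^2$ by at most $Ch^2\,\mathrm{TV}^{1/4}$.

For $C_1$ large, Lemma C.1 therefore puts the scores at $Q$ and $Q'$ within $\varepsilon$ of those at $P$ and $P_m$, with probability at least $0.95$. If an estimator had accuracy $\varepsilon$ on $\mathfrak L_D$, Lemma C.2 would put the scores at $P$ and $P_m$ within $4\varepsilon$ of each other with probability at least $0.75$. This is a contradiction. Since $\varepsilon\ge c(n\log n)^{-2/D}$, Theorem 4.1 follows. ∎
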